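# ON THE QUALITY OF THE LOCAL MINIMA OF HOLOMORPHIC NEURAL NETWORKS WITH GAUSSIAN TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound how bad a local minimum of the squared error can be in a complex-valued network, including one too small to fit its data. Let the output layer be linear, the outputs polynomials of degree $k$ in the weights, and the targets independent standard complex Gaussians. If the network has $p$ effective parameters, then with probability at least $1-3\cdot2^{-p}$ every local minimum achieves at least $1/(4ek\log 4k)$ of the largest possible reduction of the error. A weaker version holds for other holomorphic activations, on bounded sets of weights and without redundant parameters. For real-valued networks no such width-independent bound holds.

## 1. INTRODUCTION

Complex-valued neural networks are used for signals that carry a phase, and one may ask whether they are also easier to train. In a real-valued network, adding neurons need not help. Fukumizu and Amari [10] showed that a critical point of a small network can reappear as a local minimum of a larger one, and bad local minima exist at every width [7, 23].

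Nitta [20, 21] found that, under a genericity assumption, the critical points obtained by duplicating a complex neuron are saddles. This leaves open how good the remaining local minima are. Liu [16] proved that they are global for the quadratic activation when the width is at least the input dimension. Qi, Michałek and Lim [22] proved that best approximations by complex varieties almost always avoid a given proper subvariety.

For networks that cannot fit their data, Choromanska et al. [6] proposed that the local minima lie in a band above the global minimum, with saddles of large index higher up. Their argument replaces the network by a spin glass [3]. Other work treats particular models [17], or bounds the error in terms of the features present at the minimum in question [13].

This paper proves a constant-factor form of the band picture for complex-valued networks themselves. Call the decrease of the sum of squared errors, relative to the zero output, the *gain*. For polynomial activations, a linear output layer and Gaussian targets, the following hold with high probability.

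- Every local minimum has gain between $p/(2ek)$ and $2p\log4k$, whatever the architecture and inputs. Nonsingular critical points of much smaller gain have large index (Theorems 1 and 2).
- For a three-layer network with an activation of degree at least three, generic inputs and width $H$ below saturation, every local minimum is better than the *global* minimum at width $cH$. The constant $c$ depends only on the degree (Corollary 1).
- On well-spread inputs, a real network with an even power as activation has, at every width, a local minimum whose gain is only of the order of the input dimension (Theorem 5).

Theorem 3 treats general holomorphic activations. Theorem 4 allows an arbitrary target with Gaussian noise, and keeps the local minima of polynomial networks a definite distance from all networks of half the effective size. The split activation used in [20] is not holomorphic and is not covered.

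## 2. THE COMPLEX-VALUED NEURAL NETWORK

This section fixes the setting. The basic example is the $L$–$H$–$1$ network

$$f(x;\theta)=\sum_{j=1}^H\nu_j\,\varphi(w_j^Tx),\qquad \nu_j\in\mathbb C,\quad w_j,x\in\mathbb C^L, \tag{1}$$

with $\varphi$ holomorphic. Inputs $x_1,\dots,x_N$ give the output vector $F(\theta)=(f(x_n;\theta))_{n\le N}$.

**Definition 1** *A* model *is a nonzero holomorphic map $F:\Omega\to\mathbb C^N$, on a connected open set $\Omega\subset\mathbb C^P$, that is linear in one block $\nu$ of the parameters. Its* rank *$p$ is the largest rank of the Jacobian $J(\theta)$. A point is* regular *if $J$ has rank $p$ there. The model is* polynomial of degree $k$ *if $\Omega=\mathbb C^P$ and its components are polynomials of total degree at most $k$.*

We use the words rank and regular for any holomorphic map. A network with $D$ hidden layers and a polynomial activation of degree $d$ is polynomial of degree $k=1+d+\dots+d^D$. Thresholds and shared weights within a layer are allowed.

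**Definition 2** *For a target $y\in\mathbb C^N$, the error and the gain are*

$$E(\theta)=\tfrac12\|y-F(\theta)\|^2,\qquad g(\theta)=\|y\|^2-\|y-F(\theta)\|^2. \tag{2}$$

*Critical points refer to the real and imaginary parts of $\theta$. The* index *is the number of negative eigenvalues of the real Hessian. Local minima need not be strict.*

By linearity in $\nu$, the vector $F(\theta)$ lies in the range of $J(\theta)$. At a critical point it is therefore orthogonal to $y-F(\theta)$, so

$$g(\theta)=\|F(\theta)\|^2\le\|y\|^2. \tag{3}$$

A *standard Gaussian* vector in $\mathbb C^q$ has density $\pi^{-q}e^{-\|y\|^2}$. Its squared norm $\Gamma_q$ has density $s^{q-1}e^{-s}/(q-1)!$, and

$$\Pr(\Gamma_q\le s)\le (es/q)^q,\qquad \Pr(\Gamma_q\ge s)\le 2^qe^{-s/2}. \tag{4}$$

For a standard Gaussian target, $\Gamma_q$ is the optimal gain of a linear model of rank $q$.

**Proposition 1** *Let $L\ge2$. For almost all inputs, real or complex, the rank of (1) satisfies the following.*

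(i) *If $\varphi$ is a polynomial of degree $d\ge3$ and*

$$HL\le\min\Big\{N,\ \tbinom{L+d-1}{d}\Big\}, \tag{5}$$

*then $HL-1\le p\le H(L+1)$.*

(ii) *If $\varphi$ is holomorphic near $0$ and not a polynomial, $0\in\Omega$, and $N\ge H(L+1)$, then $p=P=H(L+1)$.*

*Proof.* We use the Alexander–Hirschowitz theorem [1]. If $n\ge3$, $HL\le\binom{L+n-1}{n}$ and the $w_j$ are generic, then the $HL$ forms $x_l(w_j^Tx)^{n-1}$ span a space of dimension at least $HL-1$. They are independent if $n\ge5$.

In case (i), these forms with $n=d$ are multiples of the leading parts of $\partial f/\partial w_{jl}$.

In case (ii), take small generic $w_j$ and suppose that $\sum_j\{\alpha_j\varphi(w_j^Tx)+(\beta_j^Tx)\varphi'(w_j^Tx)\}=0$. If the $n$th Taylor coefficient of $\varphi$ is nonzero, then $\sum_j(w_j^Tx)^{n-1}(\alpha_jw_j+n\beta_j)^Tx=0$. Two large values of $n$ give $\alpha_j=0$ and $\beta_j=0$.

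Finally, at most $N$ independent analytic functions remain independent on almost every set of $N$ points. (Q.E.D.)

## 3. LOCAL MINIMA OF THE COMPLEX-VALUED NEURAL NETWORK

We first bound the density of regular critical points, then reduce singular local minima to regular ones, and then integrate the density.

### 3.1. Density of critical points

Let $G$ be a holomorphic immersion of a complex $m$-manifold into $\mathbb C^n$, with induced volume $dv$ and tangent spaces $T_u\subset\mathbb C^n$. Choose coordinates in which $G'(u)$ is an isometry. For $r\in T_u^\perp$, let $S(u,r)=(r^*\partial_a\partial_bG)_{a,b}$. This complex symmetric matrix has singular values $\kappa_1,\dots,\kappa_m$.

Let $K_j(u,r)$ be the $j$th elementary symmetric function of the $\kappa_i^2$, with $K_0=1$. It equals the sum of the squared moduli of the $j\times j$ minors of $S$.

**Lemma 1** *Let $y$ have density $\rho$. The expected number of critical points of $\frac12\|y-G\|^2$ of index $j$ in a Borel set $A$ is at most*

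$$\int_A\int_{T_u^\perp}K_j(u,r)\,\rho(G(u)+r)\,dr\,dv(u). \tag{6}$$

*For $j=0$, the inner integral is a value of the density of the orthogonal projection of $y$ onto $T_u$.*

*Proof.* The point $u$ is critical exactly when $r=y-G(u)\in T_u^\perp$. The Hessian there is $h\mapsto\|h\|^2-\mathrm{Re}(h^TSh)$. A unitary change of coordinates makes $S=\mathrm{diag}(\kappa_i)$, so the eigenvalues are $1\pm\kappa_i$. This pairing goes back to Andreotti and Frankel [2].

The map $(u,r)\mapsto G(u)+r$ has Jacobian equal to the absolute determinant of the Hessian [18, §6], which is $\prod_i|1-\kappa_i^2|$. At index $j$, exactly $j$ of the $\kappa_i$ exceed $1$, so this product is at most $K_j$. The area formula gives (6). (Q.E.D.)

Thus curvature never raises the density of local minima. In the real case the factors $1-\kappa_i$ are unpaired and can be arbitrarily large.

Near a regular point, a holomorphic map $F$ of rank $p$ is a submersion followed by an embedding. Countably many such neighborhoods cover the regular set, so Lemma 1 also gives:

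(A) *If $W\subset\mathbb C^N$ has zero $2p$-dimensional Hausdorff measure, then for almost every $y$ no regular critical point has its output in $W$.*

### 3.2. Singular points

The hierarchical structure produces points at which $J$ loses rank, and Lemma 1 does not apply there. We handle them by adding a vanishing random penalty.

**Proposition 2** *Let $F$ be holomorphic on a connected open set $\Omega\subset\mathbb C^P$. For almost every $y$, each local minimum of $E$ is a limit of regular local minima with the same error.*

*Proof.* The set $Z$ of non-regular points is closed in $\Omega$ and has measure zero. Fix a closed ball $U\subset\Omega$. Let $y\in\mathbb C^N$ and $a\in\mathbb C^P$ be independent standard Gaussians, and put

$$E_\varepsilon(\theta)=E(\theta)+\tfrac12\varepsilon^2\|\theta-a\|^2 .$$

This is the error of the immersion $(F(\theta),\varepsilon\theta)$ for the target $(y,\varepsilon a)$. The induced volume is $\det(J^*J+\varepsilon^2I)\,d\theta$. The projection of the target onto the tangent space has a covariance of determinant $\det(J^*J+\varepsilon^4I)/\det(J^*J+\varepsilon^2I)$.

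By Lemma 1, the probability that $E_\varepsilon$ has a critical point of index $0$ in $A\subset U$ is at most

$$\pi^{-P}\int_A\frac{\det(J^*J+\varepsilon^2I)^2}{\det(J^*J+\varepsilon^4I)}\,d\theta\ \le\ \pi^{-P}\int_A\det(I+J^*J)\,d\theta\ \le\ C_U\,\mathrm{vol}(A). \tag{7}$$

Here we used $(s+\varepsilon^2)^2\le(s+\varepsilon^4)(s+1)$ for $s\ge0$. The bound does not depend on $\varepsilon$.

Let $Y_U$ be the set of $y$ for which $E|_U$ has an interior minimizer and all its interior minimizers lie in $Z$. Let $\mathcal S$ be the set of pairs $(y,a)$ with $y\in Y_U$ and $\|a-\theta_*\|<\frac13\mathrm{dist}(\theta_*,\partial U)$ for some such minimizer $\theta_*$.

For such a pair, every minimizer $\theta_\varepsilon$ of $E_\varepsilon|_U$ satisfies $\|\theta_\varepsilon-a\|\le\|\theta_*-a\|$. It therefore stays in a compact subset of the interior of $U$. Its limit points as $\varepsilon\to0$ minimize $E|_U$, so they lie in $Z$. Hence any relatively open neighborhood $A$ of $Z\cap U$ contains $\theta_\varepsilon$ for all small $\varepsilon$.

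By Fatou's lemma and (7), $\mathcal S$ has outer probability at most $C_U\mathrm{vol}(A)$, which can be made arbitrarily small. Each section of $\mathcal S$ over $Y_U$ contains an open set, so $Y_U$ is null by Fubini's theorem.

Now discard $Y_U$ for all balls $U$ with rational center and radius. A local minimum is an interior minimizer on arbitrarily small such balls. Each of these balls then contains a regular interior minimizer. (Q.E.D.)

If $p=N$, a regular critical point has zero error. Our concern is the case $p<N$, where regularity alone does not determine the error.

### 3.3. Polynomial activations

**Theorem 1** *Let $F$ be a polynomial model of degree $k$ and rank $p$, and let $y$ be standard Gaussian.*

(i) *Almost surely every regular critical point has index less than $p$. For $0\le j<p$ and a Borel set $I$, the expected number of distinct outputs of regular critical points with index $j$ and gain in $I$ is at most*

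$$D_j\Pr(\Gamma_{p-j}\in I),\qquad D_j=\tbinom pj k^{p-j}(k-1)^j. \tag{8}$$

(ii) *Almost surely $E$ attains its infimum, and every local minimum has the same output as some regular local minimum. In particular, (8) with $j=0$ bounds the outputs of all local minima.*

*Proof.* The closure $X$ of $F(\mathbb C^P)$ is an irreducible algebraic cone of dimension $p$. Restrict $F$ to a $p$-dimensional affine subspace on which it still has rank $p$. This gives a polynomial map $G:\mathbb C^p\to X$ of degree at most $k$ with dense image.

There is a dense Zariski-open set $X^\circ$ of smooth points of $X$, each of the form $G(u)$ with $G'(u)$ injective. By (A), almost surely all regular critical points have outputs in $X^\circ$. At such a point $F$ is a submersion onto $X$. Its output is therefore a critical point of $\frac12\|y-z\|^2$ on $X^\circ$, with the same index.

*Step 1: the distribution of the gain.* Since $X$ is a cone, $z\in T_z$ and the tangent space is constant along $\mathbb C^*z$. Hence $z$ is in the kernel of $S(z,r)$, and for $z\neq0$ the index is less than $p$. Put $q=p-j\ge1$ and define

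$$dm_j(z)=\pi^{-p}\,\mathbb E_r[K_j(z,r)]\,dv(z),$$

where $r$ is standard Gaussian in $T_z^\perp$. By Lemma 1 and (3), the expectation in (i) is at most

$$\int_{\|z\|^2\in I}e^{-\|z\|^2}\,dm_j(z). \tag{9}$$

A dilation by $\lambda>0$ multiplies $dv$ by $\lambda^{2p}$ and $K_j$ by $\lambda^{-2j}$. So for some $\mu_j\in[0,\infty]$,

$$m_j\{\|z\|^2\le s\}=\mu_js^q/q!. \tag{10}$$

If $\mu_j$ is finite, (9) equals $\mu_j\Pr(\Gamma_q\in I)$. It remains to prove $\mu_j\le D_j$.

*Step 2: an auxiliary holomorphic system.* Take a $q\times N$ matrix $A$, a vector $b\in\mathbb C^q$ and row vectors $c_0,\dots,c_q$ of length $N$, all independent standard Gaussian. Consider the equations

$$Az+b=0,\qquad \Big(c_0+\sum_{i=1}^qt_ic_i\Big)\Big|_{T_z}=0,\qquad (z,t)\in X^\circ\times\mathbb C^q. \tag{11}$$

Substituting $z=G(u)$ gives $q$ equations of bidegree at most $(k,0)$ in $(u,t)$ and $p$ equations of bidegree at most $(k-1,1)$. Nondegenerate solutions of (11) lift to isolated solutions of these. By the multihomogeneous Bézout theorem [19], their number is at most the coefficient of $\alpha^p\beta^q$ in $(k\alpha)^q((k-1)\alpha+\beta)^p$. This coefficient is $D_j$.

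We compute the expected number by the Kac–Rice formula [4, Chapter 6]. For a smooth Gaussian field with nondegenerate values, it is the integral of the density of the value at zero times the conditional mean of the absolute real Jacobian. Here the real Jacobian is the squared modulus of the complex one.

Write $\zeta=1+\|z\|^2$ and $\tau=1+\|t\|^2$. The density at zero is $(\pi\zeta)^{-q}(\pi\tau)^{-p}$. Choose orthonormal bases of $T_z$ and $\mathbb C^q$ whose first vectors point along $z$ and $t$. Conditionally on (11), the complex Jacobian matrix is

$$\begin{pmatrix}A'&0\\ \sqrt\tau\,S(z,r)&C'\end{pmatrix}.$$

Here $A'$ is $q\times p$ and $C'$ is $p\times q$. The objects $A'$, $C'$ and $r\in T_z^\perp$ are independent standard Gaussian, except that the first columns of $A'$ and $C'$ are divided by $\sqrt\zeta$ and $\sqrt\tau$ respectively. The first column of $S$ is zero, so these divisions multiply the squared determinant by exactly $(\zeta\tau)^{-1}$.

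The Laplace expansion writes the determinant as a signed sum of products of three factors: a maximal minor of $A'$, a maximal minor of $C'$, and the complementary $j\times j$ minor of $\sqrt\tau S$. Distinct maximal minors of a standard Gaussian matrix are uncorrelated, and each has second moment $q!$. The conditional mean is therefore

$$(q!)^2\,\zeta^{-1}\tau^{j-1}\,\mathbb E_r[K_j(z,r)].$$

Since $\int_{\mathbb C^q}\tau^{-q-1}dt=\pi^q/q!$, we obtain

$$D_j\ \ge\ q!\int(1+\|z\|^2)^{-q-1}\,dm_j(z).$$

Thus $\mu_j$ is finite. By (10), the right side equals $\mu_j\int_0^\infty q\,s^{q-1}(1+s)^{-q-1}ds=\mu_j$. This proves (i).

*Step 3: proof of (ii).* By (i), regular local minima almost surely have finitely many outputs. By Proposition 2 and continuity, every local minimum has one of these outputs.

Attainment of the infimum is known from [22], and also follows from the above. By resolution of singularities [12], there is a surjective holomorphic map from a connected $p$-dimensional manifold onto $X$. Any preimage of a point of $X$ nearest to $y$ is a local minimum. Apply Proposition 2 and (A) in countably many charts. Almost surely some nearest point then lies in $X^\circ\subset F(\mathbb C^P)$. (Q.E.D.)

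The numbers $\mu_j$ are the polar degrees of $X$. Their relation to curvature integrals is classical [11], and they also enter the count of critical points of the Euclidean distance [9]. Related Kac–Rice formulas for random holomorphic sections appear in [8].

**Theorem 2** *Under the assumptions of Theorem 1, the following hold with probability at least $1-3\cdot2^{-p}$.*

(i) *Every local minimum $\theta$ satisfies*

$$\frac p{2ek}\ \le\ g(\theta)\ \le\ \max g\ \le\ 2p\log4k. \tag{12}$$

(ii) *Every regular critical point of index $j$ has gain at least $\frac{p-j}{e}(4k)^{-p/(p-j)}$. In particular, those with gain below $p/(32ek^2)$ have index greater than $p/2$.*

*Proof.* We have $D_0=k^p$. By Theorem 1 and (4), the lower bound in (12) fails with probability at most $k^p(2k)^{-p}=2^{-p}$. The upper bound fails with probability at most $(2k)^p(4k)^{-p}=2^{-p}$. Statement (ii) fails with probability at most $\sum_jD_j(4k)^{-p}\le(2k-1)^p(4k)^{-p}\le2^{-p}$. (Q.E.D.)

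**Corollary 1** *For each $d\ge3$ there are $c,C>0$ with the following property. Let $\varphi$ be a polynomial of degree $d$, let $L\ge2$, assume (5), and let $y$ be standard Gaussian. For almost all inputs, with probability at least $1-Ce^{-cHL}$, every local minimum of the network (1) has gain between $cHL$ and $CHL$, and has smaller error than every network with at most $cH$ hidden neurons.*

*Proof.* Here $k=d+1$, and $HL/2\le p\le2HL$ by Proposition 1. Theorem 2 gives the bounds on the gain.

The network of width $\lfloor cH\rfloor$ has rank $p'\le4cp$; if this width is zero, so is its gain. By Theorem 1 and (4), its best gain reaches $p/(2ek)$ with probability at most $(2k)^{p'}e^{-p/(4ek)}$. For small $c$ this is at most $e^{-p/(8ek)}$. (Q.E.D.)

### 3.4. General holomorphic activations

For a model that is not polynomial, the logarithm of the size of the output takes the place of the degree.

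**Theorem 3** *Let $F$ be a model with $p=P$, and let $B$ be the open unit ball of any norm on $\mathbb C^P$. Suppose that $2\overline B\subset\Omega$ and $\|F\|\le M$ on $2\overline B$. Put $\Lambda=\log(2+MN)$, and let $y$ be standard Gaussian. With probability at least $1-4\cdot2^{-p}$, every local minimum $\theta\in B$ satisfies*

$$cp/\Lambda\ \le\ g(\theta)\ \le\ \sup_Bg\ \le\ Cp\Lambda, \tag{13}$$

*where $c,C>0$ are absolute constants.*

*Proof.* We need the following fact from pluripotential theory [15, §5.6].

**Lemma 2** *If $v$ is plurisubharmonic on $\mathbb C^p$ and $v-\lambda\log(1+\|\theta\|^2)$ is bounded, where $\lambda>0$, then the Monge–Ampère measure $\det(\partial_a\bar\partial_bv)\,d\theta$ has total mass $(\pi\lambda)^p/p!$.*

Put $k=7+2\log_2(1+M)$, $s=p/(4ek)$ and $u=\log(1+\|F\|^2/s)$. The function $u$ is plurisubharmonic. Since $1+M^2/s\le(1+4ek)(1+M)^2\le4^k$, we have $0\le u\le2k\log2$ on $2\overline B$.

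For $\lambda>k$ let $h=2\lambda\log\|\theta\|_B$. Then $h<u$ on $B$ and $h>u$ near $\partial(2B)$. The function equal to $\max(u,h)$ on $2B$ and to $h$ outside satisfies Lemma 2, and it equals $u$ on $B$. Letting $\lambda\downarrow k$ gives

$$\int_B\det(\partial_a\bar\partial_bu)\,d\theta\le(\pi k)^p/p!.$$

Direct differentiation gives

$$\det(\partial_a\bar\partial_bu)\ge s\,(s+\|F\|^2)^{-p-1}\det(J^*J).$$

As $p=P$, the map $F$ is an immersion on the regular set. By Lemma 1 and (3), the expected number of regular local minima in $B$ with gain at most $s$ is at most

$$\pi^{-p}\int_{B\cap\{\|F\|^2\le s\}}\det(J^*J)\,d\theta\ \le\ \frac{2(2ks)^p}{p!}\ \le\ 2\cdot2^{-p}.$$

Together with Proposition 2, this proves the lower bound.

For the upper bound, Cauchy's estimate shows that $F$ is $M$-Lipschitz on $B$ for the norm $\|\cdot\|_B$. Take a net of $B$ with mesh $\delta=1/((1+M)\sqrt N)$ and at most $(3/\delta)^{2p}$ points. For each fixed $\theta'$ we have $\mathbb E\,e^{g(\theta')}=1$. So, outside probability $2^{-p}$, the gain on the net is at most $2p\log(3/\delta)+p\log2$.

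By (4), $\|y\|\le2\sqrt N$ outside probability $2^{-N}\le2^{-p}$. On this event, moving from a point of nonnegative gain to the nearest net point lowers the gain by at most $5$. (Q.E.D.)

For example, take (1) with $\varphi=\exp$ or $\sin$, under the conditions of Proposition 1(ii). Let $B=\{|\nu_j|<V,\ |w_j^Tx_n|<R\}$ with $V\ge1$. Then $\Lambda=O(R+\log 2NV)$. The same holds for the complex $\tanh$ if $R\le1/2$.

### 3.5. Arbitrary targets with noise

We now allow any underlying signal, and measure how far the local minima stay from smaller networks.

**Theorem 4** *Let $F$ be a polynomial model of degree $k$ and rank $p$. Let $y=y_0+\sigma\xi$, with $y_0$ arbitrary, $\sigma>0$ and $\xi$ standard Gaussian.*

(i) *For each fixed $a\in\mathbb C^N$, with probability at least $1-2^{-p}$ every local minimum satisfies $\|F(\theta)-a\|^2\ge\sigma^2p/(2ek)$.*

(ii) *Let $\tilde F$ be a polynomial model into $\mathbb C^N$ of degree $k$ and rank $\tilde p\le p/2$. With probability at least $1-2\cdot2^{-p}$, the output of every local minimum of $F$ is at distance at least*

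$$\delta=\frac{\sigma^2p}{110\,k^{3/2}R},\qquad R=\|y_0\|+2\sigma\sqrt N,$$

*from every output of $\tilde F$.*

*Proof.* We use the classical volume bounds for a $p$-dimensional irreducible algebraic variety $X$ [5]. Its volume in a ball of radius $s$ is at most $\deg X\cdot\pi^ps^{2p}/p!$. It is at least $\pi^ps^{2p}/p!$ if the center lies on $X$. For the variety $X$ in the proof of Theorem 1, Bézout's theorem gives $\deg X\le k^p$.

The almost sure statements in that proof remain true, since $y$ has a density. So all outputs of local minima are critical points of index $0$ on $X^\circ$. By Lemma 1, their expected number in any fixed ball of radius $s$ is at most

$$\frac{(ks^2/\sigma^2)^p}{p!}\le\Big(\frac{eks^2}{\sigma^2p}\Big)^p. \tag{14}$$

This proves (i).

For (ii), let $\tilde X$ be the closure of the image of $\tilde F$. Take a maximal $\delta$-separated subset of $\{z\in\tilde X:\|z\|\le R+\delta\}$. The volume bounds and $\delta\le R$ show that it has at most $k^{\tilde p}(5R/\delta)^{2\tilde p}$ points.

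Outside probability $2^{-N}$ we have $\|y\|\le R$, and then all local minima have $\|F\|\le R$ by (3). An output violating (ii) lies within $2\delta$ of one of the chosen points. By (14), the probability of this is at most

$$\Big(\frac{5\sqrt kR}{\delta}\cdot\frac{4ek\delta^2}{\sigma^2p}\Big)^p=\Big(\frac{20e}{110}\Big)^p\le2^{-p}.$$

(Q.E.D.)

Taking $a=y_0$ in (i) shows that this repulsion has a cost. Even if a single neuron produces $y_0$, with high probability every local minimum of a large network has squared estimation error at least $\sigma^2p/(2ek)$.

### 3.6. Real-valued networks and sharpness

Corollary 1 fails over the real numbers. The construction uses the signs of the output weights, an obstruction also used in [23].

**Theorem 5** *Consider (1) with real weights and $\varphi(t)=t^d$, where $d\geq2$ is even. Let the targets be independent real $\mathcal N(0,1)$ variables. Suppose that the real inputs satisfy, for all unit vectors $w$,*

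$$\frac1N\sum_n(w^Tx_n)^2\ge\frac12,\qquad\frac1N\sum_n(w^Tx_n)^{2d}\le\beta. \tag{15}$$

*With probability at least $1-2^{-L}$, for every $H$ there is a local minimum of gain at most $CL$. The constant $C$ depends only on $d$ and $\beta$.*

*Proof.* Fix all $\nu_j=1$. By (15) and Jensen's inequality, the output $z$ satisfies

$$\|z\|\ge N^{-1/2}\sum_nz_n\ge2^{-d/2}\sqrt N\sum_j\|w_j\|^d.$$

So $E$ attains a minimum over the $w_j$. This is a local minimum in all parameters, because a positive $\nu_j$ can be absorbed into $w_j$.

Let $T(w)=\sum_ny_n(w^Tx_n)^d$, and let $\|T\|$ be its maximum modulus on the unit sphere. Then $|y^Tz|\le\|T\|\sum_j\|w_j\|^d$. The gain is zero if $z=0$, and otherwise is at most $(y^Tz)^2/\|z\|^2\le2^d\|T\|^2/N$.

By Kellogg's inequality [14], $T$ is $d\|T\|$-Lipschitz on the unit ball. Hence $\|T\|$ is at most twice the maximum of $|T|$ over a $1/(2d)$-net of the sphere, which can be chosen with at most $(1+4d)^L$ points. At each of these, $T$ is a centered Gaussian of variance at most $\beta N$. A union bound gives $\|T\|^2\le C'NL$ with probability at least $1-2^{-L}$. (Q.E.D.)

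For standard normal inputs and large $N$, condition (15) holds with high probability, with $\beta$ depending only on $d$. Take $\varphi(t)=t^4$ on such inputs and assume (5). The real network then has a local minimum of gain $O(L)$, while every local minimum of the complex network has gain of order $HL$.

The real network does not lack capacity. By taking difference quotients, the closure of its outputs contains a linear space of dimension at least $\lfloor H/2\rfloor L-1$. Its best gain therefore also grows at least in proportion to $HL$.

Finally, the dependence on $k$ in (12) is nearly optimal among polynomial models.

**Proposition 3** *Fix $p\ge2$. For infinitely many $k$ there is a polynomial model of degree $k$ and rank $p$ with the following property. For a standard Gaussian target, with probability at least $0.9$, one local minimum has gain at most $C_pk^{-1+1/p}$ and another has gain at least $\frac13p\log k$.*

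*Proof.* For $\gamma\in\mathbb Z^{p-1}$ put $\gamma_0=\sum_{i\ge1}\gamma_i$ and $Q(\gamma)=\sum_{i=0}^{p-1}\gamma_i(\gamma_i-1)$. Then $Q\ge0$, with equality exactly on the set $\Delta$ consisting of $0$ and the standard basis vectors. Define

$$F_\gamma(\nu,w)=\varepsilon^{Q(\gamma)}\nu w^\gamma,\qquad\gamma\in\{0,\dots,2n-1\}^{p-1}.$$

This model has rank $p$ and degree $k=1+(p-1)(2n-1)$.

Let $\alpha\in\{0,2,\dots,2n-2\}^{p-1}$. Since $Q(\gamma)-Q(\gamma-\alpha)$ is affine in $\gamma$, rescaling the parameters replaces $Q(\gamma)$ by $Q(\gamma-\alpha)$. As $\varepsilon\to0$, the rescaled model converges locally uniformly to a map with the $p$ nonzero components $\nu w^\alpha,\nu w^\alpha w_1,\dots,\nu w^\alpha w_{p-1}$.

These components form a biholomorphism of $(\mathbb C^*)^p$. So the limiting error almost surely has a strict local minimum, with gain $\sum_{\gamma\in\alpha+\Delta}|y_\gamma|^2$. For small $\varepsilon$, the model has a local minimum with gain arbitrarily close to this.

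The $m=n^{p-1}$ limiting gains are independent copies of $\Gamma_p$. We have $\Pr(\Gamma_p\le s)\ge e^{-s}s^p/p!$ and $\Pr(\Gamma_p\ge s)\ge e^{-s}$. For large $n$, with probability at least $0.95$, the smallest gain is therefore at most $C_p'm^{-1/p}$ and the largest is at least $\log m-4$. Take $n$ large and then $\varepsilon$ small. (Q.E.D.)

## 4. CONCLUSIONS

For polynomial complex-valued networks with Gaussian targets, with high probability every local minimum has gain proportional to the number of effective parameters, up to factors that depend only on the degree. In three-layer networks below saturation, a constant-factor increase in width therefore makes the worst local minimum better than the former global minimum. Real-valued networks do not have this property in general.

The comparison with the global minimum concerns the gain and assumes Gaussian targets. We make no such claim for structured targets, and none about the running time of learning. Whether a similar bound holds for the split activation of [20] is left open.
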